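# A Short Proof That Confounded Data Can Preserve the Ranking of Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who can treat only a few individuals needs to know whose causal effects are largest. Fernández-Loría and Loría (2022) gave conditions under which confounded data reveal this ranking in a normal selection model. Their proof differentiates the confounded estimand and relies on three cited results about truncated normal distributions. This note gives a short, self-contained proof that compares two individuals directly and uses none of those results. The effects on the treated are ordered by Bayes' rule, and the selection biases are ordered by one integral in polar coordinates. The argument proves the full theorem without its differentiability hypothesis. It also identifies exactly which pairs of individuals stay correctly ordered at every scale of the selection bias.

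**Key words:** causal-effect ranking, confounding, selection bias, likelihood ratio

## 1. Introduction

When treatments are scarce, a common practice is to rank individuals by how much treated and untreated outcomes differed among similar individuals in the past. If past treatments were not randomized, these differences can be far from the causal effects. They may nevertheless put individuals in the right order.

Fernández-Loría and Loría (2022) call this property the **ranking preservation assumption (RPA)**. Their Theorem 5, the subject of this note, gives sufficient conditions for the RPA when treatment is assigned by a normally distributed utility. Its original proof, the only earlier one known to us, expresses the slope of the confounded estimand through the variances of two truncated normal distributions. The slope is then signed using results of Horrace (2015). The most demanding of these says that a truncated variance is monotone in the underlying mean. This amounts to the convexity of the inverse Mills ratio, which has a literature of its own (Sampford 1953, Gasull and Utzet 2014).

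Our main contribution is a proof in which truncated variances never appear (Section 3.2 and Appendix A). The only result about normal vectors that it takes for granted is their linear regression formula. A second contribution, which follows in a few lines, is an exact condition for pairs of individuals (Section 3.3).

The ingredients are classical, and we derive each one where it is used. The formula for the selection bias is that of Heckman (1979). The ordering of means by a monotone likelihood ratio is standard (Karlin and Rubin 1956). In a closely related argument, Jung et al. (2018) use the ordering of truncated normal means to explain why risk rankings can survive confounding. Computing the normal probability of a square in polar coordinates is an old device (see Pólya 1949), and the resulting identity is a special value of the $T$-function of Owen (1956). Finally, the U shape of the selection bias is an instance of a lemma of Jewitt (2004) on unimodal densities, which is used in the economics of social norms (Bénabou and Tirole 2011). We do not invoke that lemma. What this note adds is the observation that the likelihood ratio and the square together prove the ranking theorem.

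## 2. Ranking with Confounded Data

We keep the notation of Fernández-Loría and Loría (2022). An individual has features $X$, an outcome $Y$ without treatment, a causal effect $C$, and a past treatment $T\in\{0,1\}$. The decision maker would like to rank by the **conditional average treatment effect (CATE)**, $\beta(x)=\mathbb E[C\mid X=x]$. The data reveal instead the **conditional average difference in outcomes (CADO)**:

$$
\tilde\beta(x)=\mathbb E[Y+C\mid T=1,X=x]-\mathbb E[Y\mid T=0,X=x]=A(x)+B(x), \tag{1}
$$

where

$$
\begin{aligned}
A(x)&=\mathbb E[C\mid T=1,X=x],\\
B(x)&=\mathbb E[Y\mid T=1,X=x]-\mathbb E[Y\mid T=0,X=x].
\end{aligned}
$$

We refer to $A$ as the **effect on the treated** and to $B$ as the **selection bias**. The RPA requires that, for any two feature values,

$$
\beta(x_1)>\beta(x_2)\quad\Longrightarrow\quad\tilde\beta(x_1)>\tilde\beta(x_2). \tag{2}
$$

Among finitely many candidates with distinct CATEs, Equation 2 makes the two rankings identical, so they select the same top $k$ for every $k$. An estimate of the CADO gives this same ranking once all its errors are below half the smallest gap between CADOs. For a consistent estimator, this happens with probability tending to one. The substantive question is therefore when Equation 2 holds.

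## 3. Why the Ranking Is Preserved

### 3.1. The Selection Model

Past treatment is determined by an unobserved utility $U$:

$$
T=\mathbf 1\{U>0\},\qquad (Y,C,U)\mid X=x\ \sim\ \mathcal N\big((\mu(x),\beta(x),\nu(x)),\,\Sigma\big). \tag{3}
$$

The covariance matrix $\Sigma$ does not depend on $x$ and may be singular. Its standard deviations are $\sigma_Y,\sigma_C,\sigma_U>0$, and its correlations are $\rho_{YC},\rho_{YU},\rho_{CU}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The **standardized mean utility** and the **probability of treatment** are

$$
z(x)=\nu(x)/\sigma_U,\qquad q(x)=\mathbb P[T=1\mid X=x]=\Phi(z(x))\in(0,1).
$$

### 3.2. Sufficient Conditions for the Whole Ranking

**Theorem 1** (Fernández-Loría and Loría 2022, Theorem 5). *In the model of Equation 3, suppose that*

$$
U\perp\!\!\!\perp X\mid C \tag{4}
$$

*and that*

$$
\rho_{CU}\,\rho_{YU}\,\big(q(x)-\tfrac12\big)\ge 0\quad\text{for all }x. \tag{5}
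$$

*Then the RPA holds.*

Appendix A contains the proof. The original statement also assumes that $\tilde\beta$ is differentiable with respect to $\beta$, which we do not need. As in the original, Equation 4 is taken to mean that a single conditional distribution of $U$ given $C$ serves for every $x$. If this is assumed only almost surely, the same proof applies after discarding a null set of feature values.

The proof has three steps. First, Equation 4 says that selection into treatment reweights everyone's distribution of effects by the same function, so the effects on the treated stay in order. Second, the selection bias is $\rho_{YU}\sigma_Y$ times an increasing function of $z^2$. Third, factoring $z(x_1)^2-z(x_2)^2$ shows that, under Equation 5, the bias never favors the individual with the smaller CATE. The sign patterns allowed by Equation 5, including equality, need no separate treatment.

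### 3.3. An Exact Condition for Pairs

The third step determines the sign of the difference in biases whether or not Equation 5 holds. This gives a sharper statement.

**Theorem 2.** *Assume Equations 3 and 4, and let $\beta(x_1)>\beta(x_2)$. Hold all means, all correlations, $\sigma_C$, and $\sigma_U$ fixed. Then $\tilde\beta(x_1)>\tilde\beta(x_2)$ for every $\sigma_Y>0$ if and only if*

$$
\rho_{CU}\,\rho_{YU}\left(\frac{q(x_1)+q(x_2)}{2}-\frac12\right)\ge0. \tag{6}
$$

Appendix B contains the proof. Only the average of the two treatment probabilities has to lie on the appropriate side of 50%. For example, when both correlations are positive, individuals with treatment probabilities of 70% and 40% are always ordered correctly, although Equation 5 fails for the second. Individuals with probabilities of 55% and 40% are ordered incorrectly once $\sigma_Y$ is large enough.

## 4. Discussion

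Table 1 lists the three results that the original proof cites from Horrace (2015) and what takes their place here.

**Table 1.** Results on truncated normal distributions that are no longer needed.

| Cited in the original proof | In Appendix A |
|---|---|
| The derivative of a truncated mean is a ratio of variances. | Two individuals are compared directly. |
| A truncated variance lies strictly between zero and the full variance. | A likelihood ratio orders the effects on the treated (Equation 7). |
| A truncated variance is monotone in the underlying mean. | The bias is computed from a visibly monotone integral (Equation 10). |

The main saving is in the last row. The original proof tracks the treated and the untreated separately, which calls for a convexity property of each truncated mean. The theorem needs only the monotonicity of the gap between these means. Putting the gap over a common denominator produces $q(1-q)$, which is one quarter of the normal probability outside a square. In polar coordinates, this probability contains a factor that cancels the numerator, and the monotonicity can be read off from what remains.

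## Appendix A: Proof of Theorem 1

Fix $x_1,x_2$ with $\beta(x_1)>\beta(x_2)$, and let a subscript $i$ denote evaluation at $x_i$. By Equation 1, it suffices to show that $A_1>A_2$ and $B_1\ge B_2$.

**Step 1: The effect on the treated.** By Equation 4, $w(c)=\mathbb P[T=1\mid C=c,X=x]$ does not depend on $x$. By Bayes' rule, the density of $C$ given $T=1$ and $X=x_i$ is

$$
f_i(c)\ \propto\ w(c)\,e^{-(c-\beta_i)^2/(2\sigma_C^2)}.
$$

Hence $f_1(c)=e^{\delta(c-c_0)}f_2(c)$, where $\delta=(\beta_1-\beta_2)/\sigma_C^2>0$ and $c_0$ is a constant. Both densities integrate to one, so

$$
A_1-A_2=\int (c-c_0)\big(f_1(c)-f_2(c)\big)\,dc=\int (c-c_0)\big(e^{\delta(c-c_0)}-1\big)f_2(c)\,dc>0, \tag{7}
$$

because $t(e^{\delta t}-1)>0$ for $t\ne0$.

**Step 2: The selection bias.** Condition on $X=x$ and omit $x$ from the notation. The variable $Z=(U-\nu)/\sigma_U$ is standard normal, $T=\mathbf 1\{Z>-z\}$, and $\mathbb E[Y\mid Z]=\mu+\rho_{YU}\sigma_YZ$. Since $\mathbb E[ZT]=\int_{-z}^\infty t\phi(t)\,dt=\phi(z)$ and $\mathbb E[Z(1-T)]=-\phi(z)$,

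$$
B=\rho_{YU}\sigma_Y\left(\frac{\phi(z)}{q}+\frac{\phi(z)}{1-q}\right)=\rho_{YU}\sigma_Y\,\frac{\phi(z)}{q(1-q)}. \tag{8}
$$

Now $4q(1-q)=1-(2\Phi(z)-1)^2$ is the probability that a pair of independent standard normal variables falls outside the square $[-|z|,|z|]^2$. That region consists of eight symmetric copies of the set $\{0\le\theta\le\pi/4,\ r>|z|/\cos\theta\}$ in polar coordinates. Using $1/\cos^2\theta=1+\tan^2\theta$,

$$
4q(1-q)=\frac{8}{2\pi}\int_0^{\pi/4}\!\int_{|z|/\cos\theta}^\infty e^{-r^2/2}\,r\,dr\,d\theta=\frac4\pi\,e^{-z^2/2}\int_0^{\pi/4}e^{-(z^2/2)\tan^2\theta}\,d\theta. \tag{9}
$$

The factor $e^{-z^2/2}$ cancels in Equation 8, leaving

$$
B=\rho_{YU}\sigma_Y\,H(z^2),\qquad H(s)=\frac{\sqrt{\pi/2}}{\int_0^{\pi/4}e^{-(s/2)\tan^2\theta}\,d\theta}. \tag{10}
$$

The integrand strictly decreases in $s$ for $\theta>0$, so $H$ is strictly increasing.

**Step 3: The sign.** By Equation 4, the regression line

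$$
\mathbb E[U/\sigma_U\mid C=c,X=x_i]=z_i+\rho_{CU}(c-\beta_i)/\sigma_C
$$

is the same for $i=1$ and $i=2$. Thus $z_1-z_2=\rho_{CU}(\beta_1-\beta_2)/\sigma_C$, and Equation 10 gives

$$
\operatorname{sgn}(B_1-B_2)=\operatorname{sgn}\big(\rho_{YU}(z_1^2-z_2^2)\big)=\operatorname{sgn}\big(\rho_{CU}\rho_{YU}(z_1+z_2)\big). \tag{11}
$$

Each $z_i$ has the sign of $q_i-\tfrac12$, so Equation 5 says that $\rho_{CU}\rho_{YU}z_i\ge0$ for $i=1,2$. Therefore $B_1\ge B_2$. Q.E.D.

## Appendix B: Proof of Theorem 2

Equations 7, 10, and 11 were derived without Equation 5. They give

$$
\tilde\beta_1-\tilde\beta_2=a+b\,\sigma_Y,
$$

where $a=A_1-A_2>0$, and $b=\rho_{YU}\big(H(z_1^2)-H(z_2^2)\big)$ has the sign of $\rho_{CU}\rho_{YU}(z_1+z_2)$. Neither $a$ nor $b$ depends on $\sigma_Y$. So the difference is positive for every $\sigma_Y>0$ exactly when $b\ge0$. This is Equation 6, because $q_1+q_2-1=\Phi(z_1)-\Phi(-z_2)$ has the sign of $z_1+z_2$. Q.E.D.
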